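# Bit-Optimal Preconditioned Optimization Methods with Random Dilations

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-matrix adaptive methods are often compressed by frequent directions (FD). In this way, Yang, Wan, Wang and Zhang (2026) obtain regret $O(D(\operatorname{tr}(G_T^{1/2}) + \sqrt{\rho_{1:T}}))$ with $O(\tau d)$ real numbers of memory. We improve this guarantee and determine how regret depends on the number of available *bits*. We first propose FTDL, whose preconditioner is a product of $\tau$ randomly sampled space dilations. For $\tau\le d$, it keeps $O(\tau d+d\ln T)$ bits, takes $O(\tau d)$ time per round, and computes no SVD. Its expected regret is controlled by a log-determinant function $\Delta$ of the gradient spectrum, which never exceeds $\operatorname{tr}(G_T)$ and can decay exponentially in $\tau$. We then prove a lower bound for all learners. For long horizons, when memory is the bottleneck, the minimax regret with $S$ bits is $\Theta(D\sqrt{\Delta_{\Theta(S/d)}})$, with no logarithmic gap in either regret or memory. Finally, at the cost of logarithmic factors, we remove the tuning of FTDL, obtain high-probability bounds for all comparators, and treat matrix-valued decisions.

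## 1. Introduction

Adaptive subgradient methods precondition their updates with the matrix $G_T=\sum_{t=1}^T g_tg_t^\top$ of past gradients (Duchi et al., 2011). Because this matrix has $d^2$ entries, several works replace it with an FD sketch of size $\tau$. The most recent are FTSL and its accelerated variant FTFSL (Yang et al., 2026, Theorems 1 and 2). For a comparator of norm at most $D$, their regret is

$$O\Big(D\big(\operatorname{tr}(G_T^{1/2})+\sqrt{\rho_{1:T}}\big)\Big),\tag{1}$$

where $\rho_{1:T}$ is the sum of the eigenvalues discarded by FD.

This guarantee leaves two issues open. *(i)* It shows no benefit from the sketch. A scalar step size already gives $O(D\sqrt{\operatorname{tr}G_T})$, which is no larger, as Cutkosky (2020) observed for the unsketched bound. Preconditioning pays off when the comparator $u$ has small variance $u^\top G_Tu$, and (1) does not depend on that quantity. *(ii)* It does not say how much memory such a benefit requires. We therefore ask: *what is the smallest regret that a learner can guarantee with $S$ bits?*

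We answer this question in the regime where memory is the bottleneck. Define

$$\gamma_G(\nu)=\ln\det(I+G/\nu),\qquad \psi_G(\nu)=\nu\gamma_G(\nu),\qquad \Delta_b(G)=b\nu\ \text{ for the $\nu$ with }\gamma_G(\nu)=b,$$

with $\Delta_b(0)=0$. The function $\Delta_b$ is a smoothed form of the Gaussian distortion–rate function. Let $L$ bound the gradient norms, let $V$ bound $u^\top G_Tu$, and put $\nu_0=L^2+V/D^2$. Our contributions, compared with earlier results in Table 1, are as follows.

1. We propose Follow-the-Dilated-Leader (FTDL), which improves (1) while storing a constant number of bits per entry of its sketch (Theorem 1).
2. We prove a lower bound for all randomized learners, for each gradient spectrum separately (Theorem 2). In the memory-limited regime, it matches FTDL up to absolute constants in both regret and memory (Corollary 1).
3. We develop a variant that does not need $V$ and also has a high-probability guarantee for all comparators (Theorem 3). For matrix-valued decisions, its leading term scales with the operator norm of the comparator (Theorem 4).

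**Table 1.** Orders of regret and cost for $\tau\le d$. The last two rows concern expected regret.

| Algorithm | Regret | Space | Time |
|---|---|---|---|
| FTSL (Yang et al., 2026) | $D(\operatorname{tr}G_T^{1/2}+\sqrt{\rho_{1:T}})$ | $\tau d$ reals | $\tau^2d$ |
| FTFSL (Yang et al., 2026) | $D(\operatorname{tr}G_T^{1/2}+\sqrt{\rho_{1:T}})$ | $\tau d$ reals | $\tau d+\tau^3$, amortized |
| Cutkosky (2020) | $\tilde O(D\sqrt{\nu_0\operatorname{rank}G_T})$ | $d^2$ reals | $d^2$ |
| **FTDL** (this work) | $D\sqrt{L^2+\psi_{G_T}(\nu_0)+\Delta_{\tau/16}(G_T)}$ | $\tau d+d\ln T$ bits | $\tau d$ |
| **Lower bound** (this work, range of Corollary 1) | $D\sqrt{\Delta_{O(\tau)}}$ | $\tau d$ bits | any |

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 state the results for vectors and matrices. Section 6 contains the proofs, and Section 7 concludes.

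## 2. Related Work

We review adaptive methods, their sketched variants, and memory lower bounds.

### 2.1 Online Convex Optimization and Adaptive Subgradient Methods

In round $t$ of online convex optimization, the learner plays $x_t\in\mathbb R^d$. The adversary then picks a convex loss $f_t$, and the learner receives $g_t\in\partial f_t(x_t)$. The regret against $u$ is

$$R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$

Cutkosky and Orabona (2018) and Cutkosky (2020) bound the regret in terms of $u^\top G_Tu$, using a full matrix. Our adaptive variant borrows three tools from this literature: exponential potentials (McMahan and Orabona, 2014), their use with increasing norms (Cutkosky, 2020), and the combination of learners by adding their decisions (Cutkosky, 2019).

### 2.2 Adaptive Methods with Matrix Sketching

FD (Ghashami et al., 2016) has been applied to the online Newton step (Luo et al., 2016) and to AdaGrad (Feinberg et al., 2023; Yang et al., 2026). MetaGrad Sketch (van Erven et al., 2021) has a second-order bound in which FD contributes a tail sum of eigenvalues. Its variance $\sum_t\langle g_t,x_t-u\rangle^2$ is not comparable with ours in general.

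Our sketch is closer to online ridge leverage score sampling (Cohen et al., 2016). Calandriello et al. (2017) use this technique for second-order online learning, and Goranci et al. (2026) prove that it withstands adaptive streams. These works store sampled vectors at full precision, and their spectral approximation guarantees use logarithmic oversampling. Theorem 1 avoids both costs. It combines sampling with the product form of Shor's (1970) space dilations and with stochastic rounding as in Alistarh et al. (2017).

### 2.3 Memory Lower Bounds

Ghashami et al. (2016) bound the space needed to approximate a covariance matrix, but a learner need not compute such an approximation. Peng and Rubinstein (2023) study memory and regret for the experts problem. For offline convex optimization, Marsden et al. (2022), Chen and Peng (2023), and Menart et al. (2026) force an algorithm to stay nearly orthogonal to a random matrix that it cannot store. We use this idea as well. To obtain a tight bound, we let the comparator follow a random walk and test the digits of the matrix separately.

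## 3. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|u\|_M^2=\operatorname{tr}(u^\top Mu)$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order. In our results, $c$, $C$ and the constants in $O(\cdot)$ are absolute. The horizon $T\ge2$ and the radius $D$ are known.

**Assumption 1 (Convexity).** Each $f_t$ is convex.

**Assumption 2 (Bounded gradients).** A number $L$ with $\|g_t\|\le L$ for all $t$ is known.

**Remark 1.** Yang et al. do not state Assumption 2, but their proof of (1) absorbs the factor $\max_t(1+\|g_t\|^2/\rho_{1:t-1})^{1/2}$ into $O(\cdot)$. FTSL does need a non-constant factor. Take $f_t(x)=-[x]_1$ for $t<T$ and $f_T(x)=T^2|[x]_1|$. Then FTSL with $\tau\geq 2$ plays $[x_t]_1=D\sqrt{(t-1)/2}$ and has regret $\Omega(DT^{5/2})$, while the expression in (1) is $O(DT^2)$.

**Memory model.** As in Woodworth and Srebro (2019), an *$S$-bit learner* carries $S$ bits from one round to the next. Its decision and its update may also depend on $t$ and on a free random string. Computation within a round is exact and unrestricted, although FTDL needs only $O(d)$ scratch numbers. The adversary sees the decisions but not the random string.

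**Spectral functions.** The function $\psi_G(\nu)$ is nondecreasing in $\nu$, and $\Delta_b(G)$ is nonincreasing in $b$. Both are nondecreasing in the eigenvalues of $G$. The definitions and the inequality $\ln(1+x)\le\min\{x,\sqrt x\}$ give

$$\gamma_G(\nu)\ge b\iff b\nu\le\Delta_b(G),\qquad \Delta_{\gamma_G(\nu)}(G)=\psi_G(\nu),\tag{2}$$

$$\Delta_b(G)\le\operatorname{tr}G,\qquad \psi_G(\nu)\le\min\{\operatorname{tr}G,\ \sqrt\nu\operatorname{tr}G^{1/2}\}.\tag{3}$$

Moreover,

$$\Delta_b(G_T)\le bL^2+2\sum_{i>\ell}\lambda_i(G_T)\qquad\text{if } b\ge2\ell\ln(1+T).\tag{4}$$

To see this, let $b\nu$ be the right-hand side. The top $\ell$ eigenvalues contribute at most $b/2$ to $\gamma_{G_T}(\nu)$, and so do the remaining ones.

## 4. Bit-Optimal Preconditioned Methods for Vector-Valued Decisions

We present FTDL, then the matching lower bound, and then an adaptive variant.

### 4.1 Our Improved Results

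A dominant direction of $G_T$ must be stored accurately, since its rounding error is multiplied by a large eigenvalue. We avoid this cost by rounding each new direction *after* preconditioning it. The rounding noise is then proportional to the current preconditioner and spread over all $d$ coordinates, so constant precision suffices.

For a capacity $k$ and a unit vector $v$, let $\operatorname{rd}(v)$ round each coordinate to a neighboring multiple of $1/(4\sqrt{\max\{d,k\}})$, independently and without bias. Then $\hat v=\operatorname{rd}(v)$ satisfies

$$\tfrac34\le\|\hat v\|\le\tfrac54,\qquad \mathbb E[\hat v\hat v^\top]\preceq vv^\top+\varsigma I,\qquad \varsigma=\frac1{64\max\{d,k\}}.\tag{5}$$

> **Algorithm 1: Random Dilations, $\mathrm{RD}(\nu,k,\alpha)$**
>
> **Input:** resolution $\nu$, capacity $k$, strength $\alpha\in(0,1]$. Initialize $W=I$ and $\omega=0$. On receiving $g_t$:
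>
> 1. Compute $z_t=Wg_t$. Let $w_t$ be $\|z_t\|^2$ rounded down to a multiple of $L^2/T$.
> 2. If $w_t>0$, add $w_t$ to $\omega$. Then, with probability $w_t/\omega$, replace the candidate $\hat v$ by $\operatorname{rd}(z_t/\|z_t\|)$.
> 3. If $\omega\ge\alpha\nu$, close the current *batch*: store $\hat v$, set $W\leftarrow(I+\alpha\hat v\hat v^\top)^{-1/2}W$, and reset $\omega=0$.
> 4. Once $k$ vectors are stored, the sketch is *full* and stops.

The matrix $W$ is never formed. Each of its factors is the identity minus a multiple of $\hat v\hat v^\top$, so $W$ and $W^\top$ can be applied in $O(kd)$ time.

> **Algorithm 2: Follow-the-Dilated-Leader (FTDL)**
>
> **Input:** $D$, $L$, $\tau$, $\nu_0$. For epochs $e=0,1,\dots$, start $\mathrm{RD}(\nu_e,\tau,1)$ with $\nu_e=4^e\nu_0$, and set $\theta=0$ and $Q=L^2$. Until the sketch is full:
>
> 1. Play $x_t=DW^\top W\theta/\sqrt Q$ and receive $g_t$.
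> 2. Obtain $\tilde g_t$ by rounding each coordinate of $g_t$ toward zero to a multiple of $L/(T^2\sqrt d)$. Set $\theta\leftarrow\theta-\tilde g_t$.
> 3. Send $g_t$ to the sketch, and set $Q\leftarrow Q+w_t$.

**Theorem 1.** *Under Assumptions 1 and 2, let $u$ be a fixed vector with $\|u\|\le D$, and suppose that $\|u\|_{G_T}^2\le V$ almost surely. With $\tau\ge16$ and $\nu_0=L^2+V/D^2$, FTDL ensures*

$$\mathbb E R_T(u)\le CD\sqrt{L^2+\mathbb E\,\psi_{G_T}(\nu_0)+\mathbb E\,\Delta_{\tau/16}(G_T)} .$$

*It keeps $O(\tau d\ln(2+\tau/d)+d\ln T)$ bits and performs $O(\tau d)$ arithmetic operations in every round.*

**Remark 2.** By (3), the bound is always $O(D\sqrt{L^2+\mathbb E\operatorname{tr}G_T})$. The choice $V=TL^2D^2$ is always valid. With it no batch closes, and FTDL is a deterministic scalar-step method that attains (1) up to an additive $O(DL)$.

For smaller $V$, the gain can be polynomial in $T$. Suppose that $\operatorname{rank}G_T\le r$ and $V=L^2D^2$. Then $\tau=\lceil32r\ln(1+T)\rceil$ gives regret $O(DL\sqrt{r\ln T})$, whereas (1) can be of order $DL\sqrt{rT}$.

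**Remark 3.** An FD sketch with $\ell$ columns of $\Theta(\ln T)$-bit words occupies as much space as $\Theta(\ell\ln T)$ dilations, provided that $\ell\ln T\le d$. By (4), at equal memory our sketching term is at most twice the tail sum associated with FD, plus $O(\tau L^2)$. It can be much smaller. If $G$ has $r$ nonzero eigenvalues, all equal to $\lambda$, then

$$\Delta_b(G)=\frac{b\lambda}{e^{b/r}-1}.$$

For $\ell\ll r\ll\ell\ln T$, this is $o(\operatorname{tr}G)$, while the tail sum is $(1-o(1))\operatorname{tr}G$.

### 4.2 Our Matching Lower Bound

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d\ge L^2/d$. The last condition is mild, because raising the eigenvalues to $L^2/d$ changes $\gamma_\Lambda(\nu)$ by at most $1$ for $\nu\ge L^2$.

The class $\mathcal C(\Lambda,V)$ consists of the pairs of an adversary and a fixed vector $u$, with $\|u\|\le D$, for which the following hold in every play:

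- Assumptions 1 and 2 are satisfied, and $u$ minimizes $\sum_tf_t$ over $\mathbb R^d$;
- $\lambda_i(G_T)\le\lambda_i$ for all $i$, and $\|u\|_{G_T}^2\le V$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $T\ge80\lceil d+\operatorname{tr}\Lambda/L^2\rceil^5$ and $\nu\ge L^2$. If*

$$S+2d\ln T\le c\,d\,\gamma_\Lambda(\nu),$$

*then every $S$-bit learner has $\mathbb ER_T(u)\ge cD\sqrt{\psi_\Lambda(\nu)}$ on some member of $\mathcal C(\Lambda,L^2D^2)$.*

**Corollary 1.** *Let $d,T$ be as in Theorem 2, let $V\ge L^2D^2$, and put $\nu_0=L^2+V/D^2$. Let $\mathcal R_S$ be the minimax expected regret of $S$-bit learners over $\mathcal C(\Lambda,V)$. There are absolute constants $c,C>0$ such that, whenever $Cd\ln T\le S\le\min\{d^2,\ d\gamma_\Lambda(\nu_0)/C\}$,*

$$cD\sqrt{\Delta_{CS/d}(\Lambda)}\ \le\ \mathcal R_S\ \le\ CD\sqrt{\Delta_{cS/d}(\Lambda)} .$$

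**Remark 4.** The condition $S\lesssim d\gamma_\Lambda(\nu_0)$ says that memory is the bottleneck. Beyond it, the term $\psi$ dominates Theorem 1.

Theorem 2 also measures the *precision* that a learner needs. Let $T$ be large, let $C\le r\le d\le T^{1/20}$, and let $r$ eigenvalues equal $L^2T^{1/10}$, the others being $L^2/d$. Taking $\nu=L^2T^{1/20}$ shows that $c\,rd\ln T$ bits force regret $\Omega(DL\sqrt r\,T^{1/40})$. Thus the regret $O(DL\sqrt{r\ln T})$ requires $\Omega(rd\ln T)$ bits.

### 4.3 Our Adaptive Variant

FTDL needs $V$, and its comparator cannot depend on its random choices. We remove both restrictions at a logarithmic cost. Fix $\delta\in(0,1)$ and put

$$q=\lceil\ln(12d\tau T/\delta)\rceil,\qquad\alpha\in\{1,1/q\}.$$

Assume that $\tau\ge16/\alpha$. Let $\bar b$ be the least power of two that is at least $\alpha\tau/16$, and let $\mathcal B=\{1,2,4,\dots,\bar b\}$.

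> **Algorithm 3: Ada-FTDL**
>
> For each $b\in\mathcal B$, run a separate copy in epochs. Epoch $e$ uses $\mathrm{RD}(\nu_e,16b/\alpha,\alpha)$ with $\nu_e=4^eqL^2$, and ends when this sketch is full. The copy keeps the sums $\theta=-\sum g_t$ and $P=\sum\|z_t\|^2$ over its current epoch. With $\beta=\frac12\sqrt{q/(b\nu_e)}$, it proposes
>
> $$x_t^{(b)}=De^{-2q-2\beta^2P}\sinh(\beta\|W\theta\|)\frac{W^\top W\theta}{\|W\theta\|},$$
>
> or $0$ if $\theta=0$. Play $x_t=\sum_bx_t^{(b)}$ and send $g_t$ to every copy.

Define

$$\mathcal E_b(u)^2=b\|u\|_{G_T}^2+\|u\|^2\big(bL^2+\Delta_b(G_T)\big).$$

**Theorem 3.** *Under Assumptions 1 and 2, Ada-FTDL has the following guarantees.*

*(a) If $\alpha=1$, then for every fixed $u$ with $\|u\|\le D$,*

$$\mathbb ER_T(u)\le DL+Cq\min_{1\le b\le\tau/16}\sqrt{\mathbb E\,\mathcal E_b(u)^2}.$$

*(b) If $\alpha=1/q$, then with probability at least $1-\delta$, simultaneously for all $\|u\|\le D$,*

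$$R_T(u)\le DL+Cq\min_{1\le b\le\tau/(16q)}\mathcal E_b(u).$$

*It stores at most $4\tau$ rounded vectors and $O(\ln\tau)$ real vectors and scalars, and takes $O(\tau d)$ time per round.*

**Remark 5.** On $\mathcal C(\Lambda,V)$ with $\tau/16\le\gamma_\Lambda(\nu_0)$, part (a) and (2) give regret $O(qD\sqrt{\Delta_{\tau/16}(\Lambda)})$ without knowledge of $V$ or $\Lambda$.

## 5. Preconditioned Methods for Matrix-Valued Decisions

Now let the decisions and gradients lie in $\mathbb R^{d\times n}$, so that $G_T=\sum_tg_tg_t^\top$ is the left covariance matrix. Only Step 2 of Algorithm 1 changes. To form a candidate, we pick a column of $z_t$ with probability proportional to its squared norm, normalize it, and round it. The time per round becomes $O(\tau dn)$.

**Theorem 4.** *The regret bounds of Theorems 1 and 3 hold for matrix-valued decisions. Moreover, with $\alpha=1/q$, Ada-FTDL ensures with probability at least $1-\delta$ that, for all $\|u\|\le D$,*

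$$R_T(u)\le DL+Cq^{3/2}\Big(\|u\|_{\rm op}\operatorname{tr}(G_T^{1/2})+\|u\|\sqrt{\bar bL^2+\Delta_{\bar b}(G_T)}\Big).$$

**Remark 6.** Yang et al. (2026) give two versions of their one-sided method S-ASGO. One has an operator norm in its leading term but a factor $d$ in its sketching term. The other removes this factor but uses the Frobenius norm throughout. Theorem 4 has both advantages. Its costs are the logarithmic factors, the additive terms in $L$, and $O(\ln\tau)$ gradient sums in memory.

## 6. Analysis

We first establish the properties of the sketch, and then prove the theorems in order. The upper-bound proofs apply to $d\times n$ decisions, with vectors as the case $n=1$.

### 6.1 Guarantees of Random Dilations

Consider one run of $\mathrm{RD}(\nu,k,\alpha)$, conditionally on the history before it starts. Let $N\le k$ be the number of batches that it closes by time $T$. Let $W_j$ be the value of $W$ after $j$ batches, and let $\hat v_j$ be the $j$-th stored vector. Define

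$$H_j=(W_j^\top W_j)^{-1},\quad y_j=\sqrt\alpha\,W_{j-1}^{-1}\hat v_j,\quad \Sigma_j=\frac1\nu\sum_{t\in\text{batch }j}g_tg_t^\top,\quad A_j=I+\sum_{i\le j}\Sigma_i .$$

For $N<j\le k$, set $y_j=0$, $\Sigma_j=0$ and $W_j=W_N$. Then $H_0=I$, and

$$H_j=H_{j-1}+y_jy_j^\top,\qquad y_j^\top H_{j-1}^{-1}y_j=\alpha\|\hat v_j\|^2\in[\tfrac9{16}\alpha,\,2\alpha]\quad(j\le N).\tag{6}$$

Let $\mathbb E_j$ denote expectation given everything up to the end of batch $j$, except the coins that select and round its candidate. These coins affect no decision before the batch closes. Hence, under $\mathbb E_j$, the candidate comes from round $t$ with probability $w_t/\omega$, where $\omega\ge\alpha\nu$ is the final weight of the batch.

Given $t$, the unrounded candidate has second moment $z_tz_t^\top/\|z_t\|^2$. Since $w_t\le\|z_t\|^2$ and $W_{j-1}^{-1}z_t=g_t$, (5) gives

$$\mathbb E_j[y_jy_j^\top]\preceq\Sigma_j+\alpha\varsigma H_{j-1}\mathbf 1_{j\le N}.\tag{7}$$

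Put $\Gamma=\ln\det A_k$, so that $\Gamma\le\gamma_{G_T}(\nu)$. The first lemma bounds the size of the sketch without requiring a spectral approximation.

**Lemma 1.** *We have $\alpha\,\mathbb EN\le5\,\mathbb E\Gamma$ and $\Pr(N=k,\ \Gamma<\alpha k/16)\le e^{-k/10}$.*

*Proof.* Let $\Gamma_j=\ln\det A_j-\ln\det A_{j-1}$, and put

$$B_j=H_j+A_j-I,\qquad B_j'=B_{j-1}+\Sigma_j,\qquad X_j=y_j^\top(B_j')^{-1}y_j.$$

The difference $\ln\det(X+\Sigma_j)-\ln\det X$ is nonincreasing in $X\succ0$, and $B_{j-1}\succeq A_{j-1}$. Hence $\ln\det B_j'-\ln\det B_{j-1}\le\Gamma_j$. Also, $\ln\det B_j-\ln\det B_j'=\ln(1+X_j)\le X_j$. By (6) and $\ln(1+9\alpha/16)\ge0.44\alpha$,

$$0.44\,\alpha N\le\ln\det H_k\le\ln\det B_k\le\Gamma+\sum_jX_j.\tag{8}$$

The matrix $B_j'$ dominates both $H_{j-1}$ and $A_j$. Therefore $0\le X_j\le2\alpha$. By (7) and the concavity of $\ln\det$,

$$\mathbb E_jX_j\le\operatorname{tr}(A_j^{-1}\Sigma_j)+\alpha\varsigma d\,\mathbf 1_{j\le N}\le\Gamma_j+\tfrac{\alpha}{64}\mathbf 1_{j\le N}.$$

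Taking expectations in (8) proves the first claim.

Since $e^x\le1+2x$ on $[0,1]$, the variable $\exp\big(\sum_j(X_j-2\mathbb E_jX_j)/(2\alpha)\big)$ has mean at most $1$. So, with probability at least $1-e^{-k/10}$,

$$\sum_jX_j\le2\Gamma+\alpha k/32+\alpha k/5.$$

If also $N=k$, then (8) yields $3\Gamma\ge0.2\,\alpha k$, and hence $\Gamma\ge\alpha k/16$. ∎

The next two lemmas bound the preconditioner from above.

**Lemma 2.** *For fixed $u$, we have $\mathbb E\|u\|_{H_k}^2\le2\,\mathbb E\|u\|_{A_k}^2$. If $\|u\|\le D$ and $\|u\|_{G_T}^2\le D^2\nu$ almost surely, then $h=\max\{1,\|u\|_{H_k}^2/D^2\}$ satisfies $\mathbb Eh^2\le64$.*

*Proof.* By (7),

$$\mathbb E\|u\|_{H_j}^2\le(1+\varsigma)\mathbb E\|u\|_{H_{j-1}}^2+\mathbb E\|u\|_{\Sigma_j}^2.$$

The first claim follows because $k\varsigma\le1/64$.

For the second, let $\delta_j=\|u^\top y_j\|^2/D^2$, $h_j=1+\sum_{i\le j}\delta_i$ and $v_j=\|u\|^2_{\Sigma_j}/D^2$. Then $h_j\ge\|u\|_{H_j}^2/D^2$. Consequently (6) gives $\delta_j\le2h_{j-1}$, and (7) gives $\mathbb E_j\delta_j\le(v_j+\varsigma)h_{j-1}$. Thus

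$$\mathbb E_jh_j^2\le h_{j-1}^2+4h_{j-1}\mathbb E_j\delta_j\le h_{j-1}^2e^{4(v_j+\varsigma)}.$$

Since $v_j$ is fixed under $\mathbb E_j$, the variable $h_k^2\exp(-4\sum_j(v_j+\varsigma))$ has mean at most $1$. Finally, $\sum_jv_j\le1$, $h\le h_k$ and $e^{4+1/16}<64$. ∎

**Lemma 3.** *If $\alpha=1/q$ for an integer $q\ge2$, then $H_k\preceq24A_k$ with probability at least $1-2dke^{-q}$.*

*Proof.* As in Goranci et al. (2026), we normalize by the evolving covariance. Let

$$F_j=\operatorname{tr}\big((A_j^{-1}H_j)^q\big),\quad M=A_j^{-1/2}H_{j-1}A_j^{-1/2},\quad \Sigma=A_j^{-1/2}\Sigma_jA_j^{-1/2},\quad y=A_j^{-1/2}y_j .$$

We have $0\preceq\Sigma\prec I$ and $(I-\Sigma)^{-1}\succeq I+\Sigma$. The map $X\mapsto\operatorname{tr}X^q$ is monotone and convex on positive semidefinite matrices, so

$$F_{j-1}=\operatorname{tr}\big(M^{1/2}(I-\Sigma)^{-1}M^{1/2}\big)^q\ge\operatorname{tr}M^q+q\operatorname{tr}(M^q\Sigma),$$

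$$F_j=\operatorname{tr}(M+yy^\top)^q\le\operatorname{tr}M^q+q\,y^\top(M+yy^\top)^{q-1}y .$$

Put $m_a=y^\top M^ay$, so that $m_{-1}\le2/q$ by (6). Chebyshev's association inequality, applied in the eigenbasis of $M$, gives $m_am_{a'}\le m_{-1}m_{a+a'+1}$ for $a,a'\ge0$. In the expansion of $y^\top(M+yy^\top)^{q-1}y$, a term with $i$ factors $yy^\top$ is therefore at most $m_{-1}^im_{q-1}$. The whole sum is at most $(1+2/q)^{q-1}m_{q-1}\le8m_{q-1}$.

Combining these bounds with (7),

$$\mathbb E_jF_j\le(1+8\varsigma)F_{j-1}+q\operatorname{tr}\big((8M^{q-1}-M^q)\Sigma\big)\le(1+8\varsigma)F_{j-1}+8^qd,$$

where we used $q(8x^{q-1}-x^q)\le8^q$ for $x\ge0$. As $F_0=d$, we get $\mathbb EF_k\le2dk8^q$. Markov's inequality at the level $24^q$ completes the proof. ∎

The last lemma controls the restarts.

**Lemma 4.** *Run $\mathrm{RD}(\nu_e,k,\alpha)$ in consecutive epochs, with $\nu_e=4^e\nu_0$ and $k\ge16$. Let $b=\alpha k/16$, and let $p_e$ be the probability that epoch $e$ is reached and its sketch becomes full. Then*

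$$Z:=\sum_{e\ge0}p_e\sqrt{b\nu_e}\le2p_0\sqrt{b\nu_0}+4\,\mathbb E\sqrt{\Delta_b(G_T)} .$$

*Proof.* The sum is finite because there are at most $T$ epochs. A full epoch with $\Gamma\ge b$ has $b\nu_e\le\Delta_b(G_T)$ by (2). Summing a geometric series, such epochs contribute at most $2\mathbb E\sqrt{\Delta_b(G_T)}$ to $Z$.

By Lemma 1, an epoch $e\ge1$ is full with $\Gamma<b$ with probability at most $p_{e-1}/4$. These epochs contribute at most $Z/2$. Adding the term $e=0$ and rearranging proves the claim. ∎

### 6.2 Proof of Theorem 1

We use the standard bound for follow-the-regularized-leader (McMahan, 2017, Theorem 1). If $0\prec M_1\preceq\dots\preceq M_m$ and $x_t=-M_t^{-1}\sum_{s<t}\tilde g_s$, then

$$\sum_{t\le m}\langle\tilde g_t,x_t-u\rangle\le\tfrac12\|u\|_{M_m}^2+\tfrac12\sum_{t\le m}\|\tilde g_t\|^2_{M_t^{-1}}.$$

**One epoch.** Let $Q_{t-1}$ be the value of $Q$ before round $t$, and let $Q$ be its final value. Apply the bound with $M_t=\sqrt{Q_{t-1}}(W^\top W)^{-1}/D$, using the matrix $W$ of round $t$.

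We have $\|\tilde g_t\|\le L$ and $\|\tilde g_t-g_t\|\le L/T^2$. For matrices, the rounding step uses $\sqrt{dn}$ in place of $\sqrt d$. Since $\|W\|_{\rm op}\le1$, it follows that $\|W\tilde g_t\|^2\le w_t+3L^2/T$. Also $Q_{t-1}\ge\max\{L^2,\sum_{s\le t}w_s\}$, so

$$\frac D2\sum_t\frac{\|W\tilde g_t\|^2}{\sqrt{Q_{t-1}}}\le D\sqrt Q+\tfrac32DL .$$

Because $\|x_t-u\|\le TD$, replacing $\tilde g_t$ by $g_t$ costs at most $DL$. The regret of the epoch is therefore at most $4Dh\sqrt Q$, with $h$ as in Lemma 2. That lemma applies because $V\le D^2\nu_e$. By Cauchy–Schwarz, conditionally on the past,

$$\mathbb E[\text{regret of the epoch}]\le32D\sqrt{\mathbb EQ}.\tag{9}$$

**The first epoch.** Let $Q^{(0)}$ be its final value of $Q$. A closed batch has weight at most $2\nu_0$, and an unfinished one has weight less than $\nu_0$. If $N\ge1$, the total weight is thus at most $3\nu_0N$.

If $N=0$, the total weight is at most $\min\{\nu_0,\operatorname{tr}G_T\}$. This is at most $2\psi_{G_T}(\nu_0)$, because $\gamma_{G_T}(\nu_0)\ge\ln(1+\operatorname{tr}G_T/\nu_0)$. Lemma 1 now gives

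$$\mathbb EQ^{(0)}\le L^2+17\,\mathbb E\psi_{G_T}(\nu_0).$$

**Later epochs.** Epoch $e\ge1$ starts with probability at most $p_{e-1}$, and it has $Q\le3\tau\nu_e$. By (9), these epochs contribute $O(DZ)$ in total, where $Z$ is as in Lemma 4 with $b=\tau/16$. A full first epoch has $Q^{(0)}\ge\tau\nu_0$, so $p_0\sqrt{b\nu_0}\le\sqrt{\mathbb EQ^{(0)}}$. Lemma 4 and Jensen's inequality give the stated regret.

**Complexity.** An integer vector in $\mathbb Z^d$ of norm at most $R\sqrt d$ can be stored in $O(d\ln(2+R))$ bits. Indeed, one can encode each entry $a$ with $O(\ln(2+|a|))$ bits and use concavity.

After rescaling, each $\hat v_j$ and the candidate have $R\le5\sqrt{\max\{1,\tau/d\}}$, and $\theta$ has $R\le T^3$. The quantities $e$, $\omega$ and $Q$ need $O(\ln T)$ bits. Each round applies $W$ twice and $W^\top$ once. ∎

### 6.3 Proof of Theorem 2 and Corollary 1

Rescale so that $L=1$, and write $\gamma=\gamma_\Lambda(\nu)$. The notation of this subsection is local. We take $c\le1/3840$, so the hypothesis implies $\gamma\ge30$ and hence $\nu\le\operatorname{tr}\Lambda$.

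The comparator will be orthogonal to all large gradients. Many tiny gradients push the learner toward it. To follow them while remaining orthogonal, the learner must remember a randomly chosen digit of the large gradients.

**The hidden matrix.** Let $k=\lfloor d/2\rfloor$, $p=d-k$ and $n=\lceil d+\operatorname{tr}\Lambda\rceil$. For $i\le k$, put

$$\omega_i=\min\{1,\lambda_i/\nu\},\qquad b_i=\max\{0,\lfloor\log_{64}(\lambda_i/\nu)\rfloor\},\qquad K=\sum_{i\le k}\omega_i(b_i+1).$$

These satisfy

$$\tfrac15\ln(1+\lambda_i/\nu)\le\omega_i(b_i+1)\le\omega_i64^{b_i}\le\lambda_i/\nu,\qquad 64^{b_i}\le n/\nu.$$

As $k\ge d/3$, it follows that $2\le\gamma/15\le K\le n$.

For each *label* $(i,l)$ with $0\le l\le b_i$, draw an independent uniform *digit* $s_{i,l}\in\{\pm p^{-1/2}\}^p$. Define

$$a_i=\sum_{l=0}^{b_i}8^{-l}s_{i,l},\qquad A=[a_1,\dots,a_k],\qquad\tilde a_i=(a_i,-e_i)\in\mathbb R^d,\qquad Jy=(y,A^\top y).$$

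Then $\|\tilde a_i\|\le2$ and $\langle\tilde a_i,Jy\rangle=0$ for all $y\in\mathbb R^p$. Both $J$ and $\tilde A=[\tilde a_1,\dots,\tilde a_k]$ have operator norm $(1+\|A\|_{\rm op}^2)^{1/2}$.

A $p\times k$ matrix with independent centered entries bounded by $\sigma$ has operator norm at most $C\sigma(\sqrt p+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Hence there is an absolute constant $B\ge1$ such that $\|J\|_{\rm op}\le B$ with probability at least $7/8$.

**The comparator.** Form a multiset with $\lfloor n\omega_i\rfloor$ copies of each label $(i,l)$. Its size $M$ satisfies $nK/2\le M\le n^2$. Draw $m=\lceil M/2\rceil$ labels from it without replacement, one for each *phase*. Given the earlier draws, any particular label is drawn next with probability at most $2n/M\le4/K$.

Set

$$r=\frac D{4B\sqrt m},\qquad \ell=\sqrt{\frac\nu{4B^2n}},\qquad N=16n^3,$$

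and draw independent uniform signs $\zeta_1,\dots,\zeta_m$.

Let $y_0=0$. Phase $j$ is *live* if $\|J\|_{\rm op}\le B$ and $\|y_{j-1}\|\le3r\sqrt m$. If it is live and has label $(i,l)$, let $y_j=y_{j-1}+r\zeta_js_{i,l}$. Otherwise the phase is skipped and $y_j=y_{j-1}$.

Let $u=Jy_m$. Then $\|u\|\le4Br\sqrt m=D$. Since $\mathbb E\|y_{j-1}\|^2\le mr^2$, each phase is live with probability at least $1-\frac18-\frac19\ge\frac34$.

**The losses.** For a live phase $j$ with label $(i,l)$, define

$$\tilde a_{<l}=\Big(\sum_{l'<l}8^{-l'}s_{i,l'},\,-e_i\Big),\qquad g=-\zeta_j\ell\,8^l\tilde a_i,$$

$$\mathcal K=\Big\{Jy_{j-1}+(\xi,\xi')\ :\ \|\xi\|\le r,\ \ -\zeta_j\langle\tilde a_{<l},(\xi,\xi')\rangle\ge\tfrac67r8^{-l}\Big\},$$

where $\xi\in\mathbb R^p$ and $\xi'\in\mathbb R^k$. Then $\|g\|^2\le4\ell^264^{b_i}\le1$.

The closed convex set $\mathcal K$ contains $Jy_j$. Indeed, the increment $r\zeta_jJs_{i,l}$ is orthogonal to $\tilde a_i$, so

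$$-\zeta_j\langle\tilde a_{<l},r\zeta_jJs_{i,l}\rangle=r\sum_{l'\ge l}8^{-l'}\langle s_{i,l'},s_{i,l}\rangle\ge\tfrac67r8^{-l}.$$

Splitting $\tilde a_i$ in the same way shows that every $x=Jy_{j-1}+(\xi,\xi')\in\mathcal K$ satisfies

$$\langle g,x\rangle\ge\ell\big(\tfrac57r-\zeta_j\langle s_{i,l},\xi\rangle\big).\tag{10}$$

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. Draw an independent waiting time $n_j$ uniformly from $\{0,\dots,N-1\}$. The phase consists of the following linear losses.

- There are first $n_j$ *steering rounds*. Their gradient is $\frac2N\frac{x_t-\Pi x_t}{\|x_t-\Pi x_t\|}$, or $0$ if $x_t\in\mathcal K$.
- There is then one *test round*. Its gradient is $g$ if $\langle g,x_t\rangle>0$, and $0$ otherwise.

The phases use at most $mN\le16n^5$ rounds. Each of the remaining $T'\ge64n^5$ rounds has loss $(4n^2/T')\|x-u\|$. These final rounds contribute nonnegative regret.

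**Membership in the class.** All gradients have norm at most $1$. The gradient norms of the linear losses sum to at most $3m<4n^2$, so $u$ minimizes the cumulative loss.

The outer products of the test gradients sum to $\tilde A\operatorname{diag}(\mu_i)\tilde A^\top$, where

$$\mu_i\le n\omega_i\ell^2\sum_{l\le b_i}64^l\le\frac{\lambda_i}{2B^2}.$$

Tests occur only if $\|\tilde A\|_{\rm op}\le B$. Hence this matrix has $i$-th eigenvalue at most $\lambda_i/2$, and it annihilates $u$.

The other gradients contribute trace at most $4m/N+16n^4/T'\le1/(2d)$. Therefore $\lambda_i(G_T)\le\lambda_i$ and $\|u\|_{G_T}^2\le D^2$ in every play.

**The regret of one phase.** Each later sign is independent of the gradients of phase $j$, of the digits and labels, and of whether its own phase is live. So $\mathbb E\sum_{t\in\text{phase }j}\langle g_t,Jy_j-u\rangle=0$, and we may measure the regret of phase $j$ against $Jy_j$.

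Since $Jy_j\in\mathcal K$, a steering round then contributes at least $\frac2N\|x_t-\Pi x_t\|$. The test round contributes $\max\{\langle g,x_t\rangle,0\}$. All these contributions are nonnegative.

Let $x^{(a)}$ be the decision that the learner would make after $a$ steering rounds. It does not depend on $n_j$. For $0\le a<N/2$, we have $\Pr(n_j>a)\ge1/2$ and $\Pr(n_j=a)=1/N$. Averaging over $n_j$ and using $\|g\|\le1$, a live phase contributes at least

$$\frac1N\sum_{0\le a<N/2}\Big(\|x^{(a)}-\Pi x^{(a)}\|+\langle g,x^{(a)}\rangle\Big)\ge\frac1N\sum_{0\le a<N/2}\langle g,\Pi x^{(a)}\rangle.\tag{11}$$

**The information bound.** Fix $j$ and $a$. Let $\xi$ be the first block of $\Pi x^{(a)}-Jy_{j-1}$, with $\xi=0$ if the phase is skipped. We claim that

$$\mathbb E\,\zeta_j\langle s_{i,l},\xi\rangle\le r/4.\tag{12}$$

Condition on the learner's random string, on all signs, and on the labels and waiting times of the earlier phases. The digits remain independent and uniform, and the current label is independent of them. If the phase is live, then so were all earlier phases, and its starting time is fixed.

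For a live phase, let $Y$ consist of $Jy_{j-1}$ and the learner's state at the start of the phase. Otherwise let $Y$ be a special symbol. Then $Y$ is a function of the digits.

Each coordinate of $y_{j-1}$ takes at most $2m+1$ values. Each $\langle a_i,y_{j-1}\rangle$ is a multiple of $r8^{-b_i}/p$ of magnitude at most $2rm$, so it takes at most $5n^4$ values. Both counts are at most $T$. The entropy of $Y$, in nats, is therefore at most $S+2d\ln T\le cd\gamma$.

Order the labels lexicographically. For a label $\iota$, let $I_\iota$ be the mutual information between $s_\iota$ and the pair $(Y,s_{<\iota})$. By independence and the chain rule,

$$\sum_\iota I_\iota\le cd\gamma.$$

If the current label is $\iota$, then $\mathcal K$ is determined by $(Y,s_{<\iota})$. So are all the steering rounds, and hence so is $\xi$. For a fixed vector $\xi_0$ of norm at most $r$, we have $\mathbb Ee^{\eta\langle s_\iota,\xi_0\rangle}\le e^{\eta^2r^2/(2p)}$. The Donsker–Varadhan inequality thus gives, for every $\eta>0$,

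$$\eta\,\mathbb E\,\zeta_j\langle s_\iota,\xi\rangle\le I_\iota+\frac{\eta^2r^2}{2p}.$$

Optimizing $\eta$ bounds this expectation by $r\sqrt{2I_\iota/p}$. Each label has probability at most $4/K$. By Jensen's inequality, the average over labels is at most

$$r\sqrt{\frac{8cd\gamma}{pK}}\le r\sqrt{240c}\le\frac r4 .$$

This proves (12).

**Conclusion.** By (10), (11) and (12), each phase has expected regret at least $\frac12\ell r(\frac57\cdot\frac34-\frac14)=\ell r/7$. Since $m\ge nK/4$,

$$\mathbb ER_T(u)\ge\frac{m\ell r}7\ge\frac{D\sqrt{K\nu}}{112B^2}\ge\frac{D\sqrt{\nu\gamma}}{112\sqrt{15}\,B^2}.$$

Some realization of the adversary's randomness achieves at least this average. Fixing it makes $u$ deterministic, and decreasing $c$ if necessary proves Theorem 2. ∎

**Proof of Corollary 1.** Choose $c$ small and then $C$ large.

For the lower bound, let $\nu$ solve $\gamma_\Lambda(\nu)=CS/d$. Then $\nu\ge\nu_0\ge L^2$ and $S+2d\ln T\le3S$, so Theorem 2 applies. By (2), $\psi_\Lambda(\nu)=\Delta_{CS/d}(\Lambda)$.

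For the upper bound, run FTDL with $\tau=\lceil16cS/d\rceil$. Then $16\le\tau\le d$, and its state fits in $S$ bits. Since $\gamma_\Lambda(\nu_0)\ge\max\{1,cS/d\}$, we have $L^2\le\psi_\Lambda(\nu_0)\le\Delta_{cS/d}(\Lambda)$. Theorem 1 gives the claim. ∎

### 6.4 Proof of Theorem 3

**One epoch of one copy.** Let $\epsilon=De^{-2q}/\beta$ and

$$\Phi=\epsilon e^{-2\beta^2P}\cosh(\beta\|W\theta\|),$$

so that $x_t^{(b)}=\nabla_\theta\Phi$. Put $a=\beta W\theta$ and $z=-\beta z_t$. Then $\|z\|\le\beta L\le1/2$.

The Hessian of $\cosh\|\cdot\|$ is at most $\cosh\|\cdot\|$ times the identity, a fact also used by Pinelis (1994). Along the segment from $a$ to $a+z$, the function is at most $e^{1/2}\cosh\|a\|$. Taylor's theorem therefore gives

$$\cosh\|a+z\|\le(1+s+\|z\|^2)\cosh\|a\|\le(1+s)e^{2\|z\|^2}\cosh\|a\|,$$

where $s=\tanh(\|a\|)\langle a,z\rangle/\|a\|\in[-\frac12,\frac12]$, with $s=0$ if $a=0$.

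We have $s\Phi=-\langle g_t,x_t^{(b)}\rangle$, and a new dilation cannot increase $\|W\theta\|$. Summing over the epoch,

$$\sum_t\langle g_t,x_t^{(b)}\rangle\le\epsilon-\Phi_{\rm end}.$$

Let $k=16b/\alpha$. Since $\alpha\nu_e\ge L^2$, we have $P\le2\alpha\nu_ek+L^2\le48b\nu_e$, and hence $2\beta^2P\le24q$. Thus $\Phi_{\rm end}\ge\frac D{2\beta}e^{\beta\|W\theta\|-26q}$.

Let $H$ be the final value of $(W^\top W)^{-1}$. Using $\langle\theta,u\rangle\le\|W\theta\|\,\|u\|_H$ and maximizing over $\|W\theta\|$, we obtain for every $u$

$$\sum_t\langle g_t,x_t^{(b)}-u\rangle\le\epsilon+\frac{\|u\|_H}\beta\Big(26q+\ln\big(1+2\|u\|_H/D\big)\Big).\tag{13}$$

**The additive terms.** A full epoch has total weight between $16b\nu_e$ and $TL^2$. Hence every epoch that starts has $4^e\le T$. Each copy thus has at most $q$ epochs, and $1/\beta\le2L\sqrt{\tau T}$ in all of them. There are at most $2q$ copies, so the sum of all terms $\epsilon$ is at most $4q^2e^{-3q/2}DL\le DL$.

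**Part (b).** Let $V_e$ be the part of $\|u\|_{G_T}^2$ contributed by epoch $e$ of a given copy. By Lemmas 1 and 3, an epoch has both of the following properties, except with probability at most $3dke^{-q}$:

- $\|u\|_H^2\le24(\|u\|^2+V_e/\nu_e)$ for all $u$;
- if the epoch is full, then $b\nu_e\le\Delta_b(G_T)$.

The capacities sum to at most $4\tau$, and each copy has at most $T$ epochs. So these properties hold everywhere with probability at least $1-12d\tau Te^{-q}\ge1-\delta$.

On this event, the logarithm in (13) is $O(q)$ for $\|u\|\le D$. The second term of (13) is then $O\big(\sqrt{qb(\nu_e\|u\|^2+V_e)}\big)$. Moreover,

$$\sum_e\sqrt{b\nu_e}\le L\sqrt{qb}+4\sqrt{\Delta_b(G_T)},\qquad\sum_e\sqrt{V_e}\le\sqrt q\,\|u\|_{G_T}.$$

Consequently, for every decomposition $u=\sum_{b\in\mathcal B}u_b$ with $\|u_b\|\le D$,

$$R_T(u)\le\sum_b\sum_t\langle g_t,x_t^{(b)}-u_b\rangle\le DL+Cq\sum_b\mathcal E_b(u_b).\tag{14}$$

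Assign all of $u$ to one copy. Rounding $b$ up to a power of two multiplies $\mathcal E_b$ by at most $\sqrt2$, which proves (b).

**Part (a).** Again assign $u$ to one copy and $0$ to the others. The right-hand side of (13) is increasing and concave in $\|u\|_H^2$. By Lemma 2, conditionally on the history before epoch $e$,

$$\mathbb E\|u\|_H^2\le2(\|u\|^2+\mathbb EV_e/\nu_e)\le2D^2(1+T).$$

By Jensen's inequality, the second term of (13) has conditional expectation $O\big(\sqrt{qb(\nu_e\|u\|^2+\mathbb EV_e)}\big)$.

We now sum over the epochs that start and take full expectations. Lemma 4 gives $\mathbb E\sum_e\sqrt{b\nu_e}=O\big(L\sqrt{qb}+\mathbb E\sqrt{\Delta_b(G_T)}\big)$. Cauchy–Schwarz gives $\sum_e\sqrt{\mathbb EV_e}\le(q\,\mathbb E\|u\|^2_{G_T})^{1/2}$. This proves (a). The cost bounds follow because the capacities sum to at most $4\tau$. ∎

### 6.5 Proof of Theorem 4

The regret analyses in Sections 6.1, 6.2 and 6.4 already cover matrices. It remains to choose the decomposition in (14). Write $G=G_T$.

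Assign each eigenvalue $\lambda>0$ of $G$ to the least $b\in\mathcal B$ with $b\ge\gamma_G(\lambda)$. If there is no such $b$, or if $\lambda=0$, assign it to $\bar b$.

For $\lambda>0$ we have $\gamma_G(\lambda)\ge\ln2$, so $b\le2\gamma_G(\lambda)$ and $b\lambda\le2\psi_G(\lambda)$. By (2), either $\Delta_b(G)\le\psi_G(\lambda)$ or $b=\bar b$. Using (3), we find in all cases that

$$b\lambda+bL^2+\Delta_b(G)\le3\sqrt\lambda\operatorname{tr}G^{1/2}+\bar bL^2+\Delta_{\bar b}(G).$$

Let $u_b$ be the projection of the columns of $u$ onto the eigenspaces assigned to $b$. Then

$$\sum_b\mathcal E_b(u_b)^2\le3\operatorname{tr}(G^{1/2})\,\|u\|^2_{G^{1/2}}+\|u\|^2\big(\bar bL^2+\Delta_{\bar b}(G)\big).$$

Finally, $\|u\|_{G^{1/2}}^2\le\|u\|_{\rm op}^2\operatorname{tr}G^{1/2}$ and $|\mathcal B|\le2q$. Applying Cauchy–Schwarz in (14) completes the proof. ∎

## 7. Conclusion and Future Work

We replaced FD by coarsely rounded random dilations. The resulting method improves the regret bound of FTSL, stores $O(1)$ bits per sketch entry when $\tau\le d$, and needs no SVD. When memory is the bottleneck, its trade-off between expected regret and bits is optimal up to absolute constants.

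Three questions remain. First, Theorem 1 assumes a bound on the comparator's variance, and we have not shown that the logarithmic factors paid in Theorem 3 are necessary. Second, our lower bound uses an adaptive adversary and a polynomially long horizon, so oblivious losses or short horizons may allow a better trade-off. Third, our study is theoretical, and the methods have yet to be tested in large-scale training.

## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- D. Calandriello, A. Lazaric, and M. Valko. Second-order kernel online convex optimization with adaptive sketching. ICML, 2017.
- X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. FOCS, 2023.
- M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. arXiv:1604.05448, 2016.
- A. Cutkosky. Combining online learning guarantees. COLT, 2019.
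- A. Cutkosky. Adaptive online learning with varying norms. arXiv:2002.03963, 2020.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- T. van Erven, W. M. Koolen, and D. van der Hoeven. MetaGrad: Adaptation using multiple learning rates in online learning. JMLR, 2021.
- V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. NeurIPS, 2023.
- M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. SIAM Journal on Computing, 2016.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
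- H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
- A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. JMLR, 2017.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. COLT, 2014.
- M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
- N. Z. Shor. Utilization of the operation of space dilatation in the minimization of convex functions. Cybernetics, 1970.
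- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. COLT, 2019.
- S. Yang, Y. Wan, Y. Wang, and L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.
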